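# Exact filtering for giant cavities with multiple coupling points in waveguide QED systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A giant cavity meets a waveguide field at several distant points, so that its state, input and output are all subject to delays. This paper computes the exact conditional state of passive linear cavities with any number of coupling points. The waveguide is unidirectional and in a vacuum or white thermal state, and the cavities start in an arbitrary state uncorrelated with it. For every measurement of the output, the conditional state is that of a delay-free system with the same number of modes, followed by a known attenuation. This holds as long as no mode has been emitted completely, which is automatic for a single mode. Under homodyne or heterodyne detection with predetermined settings, two real integrals of the record per mode are a sufficient statistic. For unsqueezed Gaussian initial states, the heterodyne filter has the least mean square error among all measurements. The restriction on the field is essential: for a single mode with two coupling points, a Gaussian initial state and a fixed linear detector, squeezed white noise admits a finite-dimensional exact filter only at resonance with real relative coupling. Finally, we show that the filter recently proposed as optimal for the two-point cavity is not the conditional mean, and we obtain the exact filter for cat states in closed form.

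*Key words:* Quantum filtering; Non-Markovian quantum systems; Time-delay systems; Finite-dimensional filters

## 1 Introduction

Measurement-based control of a quantum system relies on an estimate of its state from a detection record. For Markovian systems this estimate is supplied by Belavkin's filtering theory [2,3,4]. If the dynamics are linear and the initial state is Gaussian, the filter is of Kalman type. Warszawski, Wiseman and Doherty [5] treated arbitrary initial states of Markovian linear systems and showed that finitely many stochastic integrals determine the conditional state.

Propagation delays make the problem harder, because the field in transit is part of the state. One can represent the memory by ancillary modes [6] or discretize the delay line [7], at the cost of a larger Hilbert space. Stochastic equations with memory kernels are studied in [8], and the unconditional dynamics of delayed bosonic networks in [9]. In the classical theory, delayed states and delayed noises lead to Riccati partial differential equations [10,11].

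The closest work is that of Wu, Xue, Zhu, Zhang and Petersen [1]. They derived a delayed Langevin model for one cavity with two coupling points and proposed, in their Theorem 3, a linear filter whose gain is computed from a growing hierarchy of delayed covariances. They left multi-point and multi-cavity systems open. Their filter omits the correlation between state and output noise, and it does not revise the estimate of the delayed state. As Section 4.1 shows, it is therefore not the conditional mean.

We solve this filtering problem exactly for $n$ passive modes with arbitrary coupling points. The first three results below assume a vacuum or thermal waveguide.

* For any initial state and any output measurement, the problem reduces to a Markovian one with $n$ modes, as long as no mode has been emitted completely (Theorem 1).
* For homodyne and heterodyne detection with predetermined settings, the filter has $2n$ real stochastic variables, whatever the number and length of the delays (Theorems 2 and 3). Its coefficients come from one deterministic linear delay equation.
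* For unsqueezed Gaussian initial states, no measurement outperforms the heterodyne filter (Theorem 4).
* For a single mode with delays and squeezed input, a Gaussian initial state and a fixed linear detector, no finite-dimensional exact filter exists unless the characteristic equation has real coefficients (Theorem 5). For two coupling points this criterion is exact.

Several ingredients have precedents. The auxiliary system in Theorem 1 is a multimode version of the virtual cavity that emits a prescribed pulse [12,13]. Separating out the contribution of the initial state is a classical device [14,15]. Theorem 4 uses the operator-ordering argument of Yuen and Lax and of Belavkin [16,17]. The rank argument in Theorem 5 comes from realization theory and has recently been applied to nonlinear Markovian quantum filters [18]. The contribution here is the exact elimination of delays from the conditional dynamics, and the proof that squeezing obstructs it.

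Section 2 describes the system. Section 3 derives the filter and its limits. Section 4 treats coherent and cat states, and Section 5 concludes.

**Notation.** The symbols $Z^\top$, $Z^\dagger$, $\bar Z$ and $Z^+$ denote the transpose, adjoint, complex conjugate and pseudoinverse. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ through real and imaginary parts. The real matrix representing a complex matrix $Z$ is $\mathcal R(Z)$, so $\mathcal R(Z^\dagger)=\mathcal R(Z)^\top$. We write $\|f\|$ for the $L^2$ norm and $f^\#(s)=\overline{f(\bar s)}$. Quantum expectations are denoted by $\langle\cdot\rangle$, and averages over records by $\mathbb E$.

## 2 System description for giant cavities

### 2.1 Hamiltonian

Let $a$ be a column of $n$ cavity annihilation operators, and let $b(\xi)$ be a column of $m$ co-propagating fields. Position $\xi$ is measured in units of travel time. The coupling points are $0=\tau_1<\dots<\tau_N=T$, and

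$$
H=a^\dagger\Omega a-i\int b^\dagger\partial_\xi b\,d\xi+i\sum_{k=1}^N\big(b^\dagger(\tau_k)L_ka-{\rm H.c.}\big),\tag{1}
$$

where $\Omega$ is Hermitian and $L_k\in\mathbb C^{m\times n}$. The system of [1] has $n=m=1$, $N=2$, $\Omega=\omega_c$ and $L_1=L_2=-i\sqrt{\gamma/2}$.

### 2.2 Motion equation

Between coupling points the field moves freely. Put $b_k^\pm(t)=b(\tau_k\pm0,t)$. With the usual symmetric convention for a point interaction, also used in [1], the Heisenberg equations are

$$
b_k^+=b_k^-+L_ka,\qquad \dot a=-i\Omega a-\tfrac12\sum_kL_k^\dagger(b_k^-+b_k^+).\tag{2}
$$

Set $b_{\rm in}(t)=b(-t,0)$, and $a(t)=0$ for $t<0$. Integration along characteristics gives $b(\xi,t)=b_{\rm in}(t-\xi)+\sum_{\tau_k<\xi}L_ka(t-\xi+\tau_k)$, and hence

$$
\dot a(t)=-\Big(i\Omega+\tfrac12\sum_kL_k^\dagger L_k\Big)a(t)-\sum_{l<k}L_k^\dagger L_l\,a(t-\tau_k+\tau_l)-\sum_kL_k^\dagger b_{\rm in}(t-\tau_k).\tag{3}
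$$

These equations are linear, so the operators evolve in the same way as complex amplitudes in $\mathfrak h=\mathbb C^n\oplus L^2(\mathbb R;\mathbb C^m)$. The method of steps gives a unique solution map $U_t$ on $\mathfrak h$.

**Lemma 1.** The map $U_t$ is unitary. The same holds for one coupling point with a bounded time-dependent coupling.

**Proof.** For complex amplitudes, (2) gives

$$
\frac{d}{dt}|a|^2=-{\rm Re}\sum_k(b_k^+-b_k^-)^\dagger(b_k^++b_k^-)=\sum_k\big(|b_k^-|^2-|b_k^+|^2\big).
$$

Along a characteristic, the field changes only by jumping from $b_k^-$ to $b_k^+$. Thus $\|b(\cdot,t)\|^2$ changes at the opposite rate, and $U_t$ is isometric. Reversing time and space gives equations of the form (2) with $-\Omega$ and $-L_k$. Every final value is therefore attained. Neither step requires the coupling to be constant. ∎

Let $\Phi(t)$ be the $n\times n$ solution of (3) with zero input, $\Phi(0)=I$ and $\Phi(t)=0$ for $t<0$. Its Laplace transform is $\Delta(s)^{-1}$, where

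$$
\Delta(s)=sI+i\Omega+\tfrac12\sum_kL_k^\dagger L_k+\sum_{l<k}L_k^\dagger L_l\,e^{-s(\tau_k-\tau_l)}.\tag{4}
$$

### 2.3 Input-output relation

The field leaving the last coupling point is

$$
b_{\rm out}(t)=b_N^+(t)=b_{\rm in}(t-T)+\sum_kL_ka(t-T+\tau_k).\tag{5}
$$

**Definition 1.** The emitted waveform and the unemitted fraction are

$$
h(t)=\sum_kL_k\Phi(t-T+\tau_k),\qquad Q(t)=I-\int_0^th^\dagger h\,ds.\tag{6}
$$

**Lemma 2.** We have $\Phi(t)^\dagger\Phi(t)\le Q(t)$. If $n=1$, then $Q(t)>0$ for every $t$.

**Proof.** The vector $U_t(\alpha,0)$ has cavity part $\Phi(t)\alpha$. Its field at $\xi=T+t-s$ is $h(s)\alpha$ for $0<s<t$. The inequality now follows from Lemma 1.

Suppose $n=1$ and $Q(t_0)=0$. Since $Q$ is nonincreasing, $\Phi$ vanishes after $t_0$, so $1/\Delta$ is entire. Hadamard's factorization theorem then gives $\Delta(s)=e^{c_0+c_1s}$. This contradicts $\Delta(s)\sim s$ as $s\to+\infty$. ∎

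### 2.4 Quadrature representation

Write $a_j=(q_j+ip_j)/\sqrt2$ and collect the quadratures in $x$. Let $w_{\rm in}$ and $w_{\rm out}$ be the time-integrated quadratures of $b_{\rm in}$ and $b_{\rm out}$, with the same normalization. Put $F(t)=\mathcal R(\Phi(t))$.

Except in Theorem 5, we assume that the initial state is the product of an arbitrary cavity state $\rho$ and a white thermal field with the same occupation $\bar n\ge0$ in every channel. The field is thus centered Gaussian, and $dw_{\rm in}$ has symmetrized covariance $\sigma I\,dt$, where $\sigma=\bar n+\frac12$. Define

$$
\chi(\zeta)={\rm tr}\big(\rho\,e^{i\zeta^\top x}\big),\qquad \tilde\chi(\zeta)=e^{\sigma|\zeta|^2/2}\chi(\zeta).
$$

**Lemma 3.** The operators $x(t)$ commute with the output on $[0,t]$. For $u\in\mathbb R^{2n}$ and $f\in L^2(0,t;\mathbb R^{2m})$,

$$
\Big\langle e^{\,iu^\top x(t)+i\int_0^tf^\top dw_{\rm out}}\Big\rangle=e^{-\frac\sigma2(|u|^2+\|f\|^2)}\,\tilde\chi\Big(F(t)^\top u+\int_0^t\mathcal R(h)^\top f\,ds\Big).\tag{7}
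$$

**Proof.** We have $b_{\rm out}(s)=b(T+t-s,t)$ for $s<t$. Hence the cavity and the past output correspond to orthogonal complex subspaces of $\mathfrak h$ at time $t$. They commute because $U_t$ is unitary.

Let $\phi\in\mathfrak h$ have cavity part $u$ and field part $f(T+t-\xi)$, supported in $T<\xi<T+t$. The observable in the exponent of (7) is the time-zero quadrature associated with $U_t^\dagger\phi$. Pairing with $(\alpha,0)$ shows that the cavity part of $U_t^\dagger\phi$ is $\zeta=F^\top u+\int_0^t\mathcal R(h)^\top f\,ds$. By unitarity, its field part has squared norm $|u|^2+\|f\|^2-|\zeta|^2$. The expectation in the product state is therefore $\chi(\zeta)\exp[-\frac\sigma2(|u|^2+\|f\|^2-|\zeta|^2)]$. ∎

**Remark 1.** The delays enter (7) only through the deterministic functions $\Phi$ and $h$. Unitarity accounts for all the correlations created by the delayed noise.

## 3 Optimal Filter Design

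Let $\mathcal Y_t$ be the von Neumann algebra generated by the output on $[0,t]$. A *measurement* is a positive operator-valued measure $\mathsf M$ with values in $\mathcal Y_t$. This covers photon counting, inefficient detectors and detectors adjusted according to earlier outcomes. No feedback acts on the cavities.

The conditional state $\rho_t$ is the density operator, depending on the outcome, that satisfies

$$
\mathbb E\big[1_{\mathcal B}\,{\rm tr}(\rho_tO)\big]=\langle O(t)\,\mathsf M(\mathcal B)\rangle\tag{8}
$$

for all events $\mathcal B$ and bounded cavity operators $O$. Its characteristic function is $\chi_t(u)={\rm tr}(\rho_te^{iu^\top x})$. When second moments are finite, $\hat x(t)={\rm tr}(\rho_tx)$ is the minimum mean square error estimate. We write $P(t)$ for the symmetrized covariance of $\rho_t$.

**Theorem 1.** Suppose $Q(t)>0$, as is always the case for $n=1$. On $[0,t]$ define

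$$
\dot R=-\tfrac12RQ^{-1}h^\dagger h,\quad R(0)=I,\qquad L=hR^{-1},\qquad \Xi=\Phi R^{-1}.\tag{9}
$$

Consider the delay-free system of $n$ modes

$$
\dot c=-\tfrac12L^\dagger Lc-L^\dagger b_{\rm in},\qquad b_{\rm out}=b_{\rm in}+Lc,\tag{10}
$$

with initial state $\rho$ and the same thermal input. Then $\Xi(t)$ is a contraction. For every $\rho$ and every measurement, the outcome has the same law for (10) as for the giant cavities, and

$$
\rho_t=\mathcal E_t(\varrho_t)\quad\text{almost surely}.\tag{11}
$$

Here $\varrho_t$ is the conditional state of (10). The channel $\mathcal E_t$ is the attenuator $c\mapsto\Xi c+(I-\Xi\Xi^\dagger)^{1/2}c_{\rm th}$, where $\Xi=\Xi(t)$ and $c_{\rm th}$ consists of independent thermal modes of occupation $\bar n$.

**Proof.** Both $R^\dagger R$ and $Q$ solve the linear equation

$$
\dot Z=-\tfrac12\big(h^\dagger hQ^{-1}Z+ZQ^{-1}h^\dagger h\big),\qquad Z(0)=I.
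$$

Hence $R^\dagger R=Q$. In particular $R$ is invertible, and Lemma 2 gives $\Xi^\dagger\Xi\le I$. Moreover,

$$
L^\dagger LR=(R^\dagger)^{-1}h^\dagger h=RQ^{-1}h^\dagger h.
$$

Thus $R$ is the fundamental matrix of (10), and the waveform emitted by (10) is $LR=h$. By Lemma 1, the proof of Lemma 3 applies to (10). It gives (7) with $\mathcal R(R)$ in place of $F$.

In the Heisenberg picture, $\mathcal E_t$ sends $e^{iu^\top x}$ to

$$
e^{-\frac\sigma2(|u|^2-|u'|^2)}\,e^{iu'^\top x},\qquad u'=\mathcal R(\Xi)^\top u.
$$

Since $\Xi R=\Phi$, we have $\mathcal R(R)^\top u'=F^\top u$. The attenuated auxiliary modes and their output therefore have exactly the joint characteristic function (7).

This function determines the joint state of the modes and $\mathcal Y_t$. So the right side of (8) is the same for the two systems. Finally, $\mathcal E_t$ acts only on the modes and hence commutes with conditioning on the output. This proves (11). ∎

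**Remark 2.** For one mode, $L=h/\sqrt Q$ and $\Xi=\Phi/\sqrt Q$. The auxiliary mode holds the part of the initial excitation that is either in the cavity or still between the coupling points. The standard counting and diffusive filters [3,4] can thus be applied to (10), with no added modes and no discretization of the delays.

**Remark 3.** Suppose the output passes a beam splitter of transmissivity $\eta<1$ whose other port has occupation $\bar n$. Then (7) holds with $\sqrt\eta\,h$ in place of $h$. The corresponding $Q$ satisfies $Q\ge(1-\eta)I$ and $Q\ge\Phi^\dagger\Phi$. With any such loss, Theorem 1 therefore holds for all $n$ and $t$.

We next solve the filter explicitly for a linear detector with predetermined settings. Its record is a family of commuting observables

$$
dy=M(t)\,dw_{\rm out}+dv,\qquad \sigma MM^\top+\Sigma_v=I.\tag{12}
$$

Here $v$ is independent centered Gaussian detector noise of covariance $\Sigma_v(t)\,dt$, and the second equation fixes the scale of $y$. For $m=1$ and $\bar n=0$, homodyne detection with efficiency $\eta$ and phase $\varphi(t)$ has $M=\sqrt{2\eta}\,(\cos\varphi,\sin\varphi)$. Ideal heterodyne detection has $M=(\bar n+1)^{-1/2}I$. Define

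$$
\Gamma=M\mathcal R(h),\qquad z(t)=\int_0^t\Gamma^\top dy,\qquad S(t)=\int_0^t\Gamma^\top\Gamma\,ds.\tag{13}
$$

Since $\sigma M^\top M\le I$, we have $\sigma S\le\mathcal R(I-Q)\le I$. The strict inequality $\sigma S(t)<I$ holds if $Q(t)>0$. It also holds if $\Sigma_v$ is uniformly positive, as in heterodyne or inefficient detection.

**Theorem 2.** For the detector (12) and every $\rho$, the state $\rho_t$ depends on the record only through $z(t)\in\mathbb R^{2n}$.

If $\sigma S(t)<I$, put $D=(I-\sigma S)^{-1}$ and

$$
\Psi(\zeta)=\int e^{-i\kappa^\top S^+z}\,\chi(\zeta+\kappa)\,\mathcal N(d\kappa),
$$

where $\mathcal N$ is the centered Gaussian law with covariance $SD$. Then

$$
\chi_t(u)=\exp\Big(-\tfrac\sigma2u^\top(I-FDF^\top)u-i\sigma u^\top FDz\Big)\,\frac{\Psi(DF^\top u)}{\Psi(0)}.\tag{14}
$$

If in addition $\rho$ has finite second moments, the optimal estimate is

$$
\hat x(t)=-FD\big(\sigma z+i\nabla\Psi(0)/\Psi(0)\big).\tag{15}
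$$

**Proof.** By (7) and (12), every square-integrable $f$ satisfies

$$
\mathbb E\Big[\chi_t(u)\,e^{i\int_0^tf^\top dy}\Big]=e^{-\frac\sigma2|u|^2-\frac12\|f\|^2}\,\tilde\chi\Big(F^\top u+\int_0^t\Gamma^\top f\,ds\Big).\tag{16}
$$

These exponentials span a dense subspace of the square-integrable functions of the record, so (16) determines $\chi_t(u)$.

Decompose $f=\Gamma\lambda+f_\perp$, with $\lambda\in{\rm ran}\,S$ and $\int_0^t\Gamma^\top f_\perp\,ds=0$. With $u_0=F^\top u$, identity (16) becomes

$$
\mathbb E\Big[\chi_t(u)\,e^{i\lambda^\top z}e^{i\int f_\perp^\top dy}\Big]=e^{-\frac12\|f_\perp\|^2}J(u,\lambda),\qquad J(u,\lambda)=e^{-\frac\sigma2|u|^2-\frac12\lambda^\top S\lambda}\,\tilde\chi(u_0+S\lambda).
$$

Taking $u=0$ shows that the variables $\int f_\perp^\top dy$ are Gaussian and independent of $z$. Consequently $\mathbb E[\chi_t(u)\mid z]$ satisfies the same identities as $\chi_t(u)$, and the two are equal. This proves the first assertion.

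Now let $\sigma S<I$, and substitute $\kappa=S(\lambda-\sigma Du_0)$. Using $D-\sigma SD=I$ and completing the square gives

$$
J=\exp\Big(-\tfrac\sigma2|u|^2+\tfrac\sigma2u_0^\top Du_0-\tfrac12\kappa^\top(SD)^+\kappa\Big)\,\chi(Du_0+\kappa).
$$

Because $z\in{\rm ran}\,S$, we also have $\lambda^\top z=\kappa^\top S^+z+\sigma u_0^\top Dz$.

Since $|\chi|\le1$, the function $J$ is integrable over $\lambda\in{\rm ran}\,S$. Fourier inversion on this subspace shows that $\chi_t(u)$ times the density of $z$ equals

$$
\exp\Big(-\tfrac\sigma2|u|^2+\tfrac\sigma2u_0^\top Du_0-i\sigma u_0^\top Dz\Big)\Psi(Du_0),
$$

up to a positive constant independent of $u$ and $z$. In particular $\Psi(0)>0$ almost surely. Dividing by the value at $u=0$ gives (14).

With finite second moments, $\chi$ has bounded first derivatives. We may then differentiate under the integral, and $\hat x=-i\nabla\chi_t(0)$ gives (15). ∎

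For Gaussian initial states the filter is linear and needs no condition on $S$.

**Theorem 3.** Let $\rho$ be Gaussian with mean $x_0$ and covariance $P_0$, and put $\Pi_0=P_0-\sigma I$. For the detector (12), the state $\rho_t$ is Gaussian, with

$$
\hat x(t)=F(t)\theta(t),\qquad P(t)=\sigma I+F(t)\Pi(t)F(t)^\top,\tag{17}
$$

where $\Pi=(I+\Pi_0S)^{-1}\Pi_0$ and $\theta=x_0+\Pi(z-Sx_0)$. In recursive form,

$$
d\theta=\Pi\Gamma^\top(dy-\Gamma\theta\,dt),\qquad \dot\Pi=-\Pi\Gamma^\top\Gamma\Pi.\tag{18}
$$

**Proof.** The matrix $\Pi_0$ may be indefinite. However, $P_0>0$ and $\sigma S\le I$ imply

$$
I+S^{1/2}\Pi_0S^{1/2}=(I-\sigma S)+S^{1/2}P_0S^{1/2}>0.
$$

Hence $I+\Pi_0S$ is invertible.

We have $\tilde\chi(\zeta)=\exp(i\zeta^\top x_0-\frac12\zeta^\top\Pi_0\zeta)$. So (16) is the characteristic function of a classical Gaussian family. In this family $x(t)$ and $z$ have means $Fx_0$ and $Sx_0$, and

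$$
{\rm Cov}(x)=\sigma I+F\Pi_0F^\top,\qquad {\rm Cov}(x,z)=F\Pi_0S,\qquad {\rm Cov}(z)=S+S\Pi_0S.
$$

By Theorem 2 it suffices to condition on $z$. Since $\Pi(I+S\Pi_0)=\Pi_0$, the matrix $F\Pi$ is a regression coefficient of $x(t)$ on $z$. The residual covariance is $\sigma I+F(\Pi_0-\Pi S\Pi_0)F^\top=\sigma I+F\Pi F^\top$. This proves (17), and differentiation gives (18). ∎

**Remark 4.** No hierarchy of delayed covariances is required. The proof uses only (16), so it also applies to a classical Gaussian model that obeys the same linear equations.

The preceding filters are optimal for a given detector. We can also optimize over the detector.

**Theorem 4.** Let $\rho$ be Gaussian and unsqueezed, meaning that $P_0=\mathcal R(Z)$ for a Hermitian $Z$. For every measurement on $[0,t]$ and every estimator $\check x$ based on its outcome,

$$
\mathbb E\,{\rm tr}\big(\rho_t\,|x-\check x|^2\big)\ge{\rm tr}\,P_{\rm het}(t).
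$$

Here $P_{\rm het}$ is the covariance (17) for ideal heterodyne detection, whose filter attains the bound.

**Proof.** Fix a mode $j$ and put $\check a=(\check q_j+i\check p_j)/\sqrt2$. Then

$$
(q_j-\check q_j)^2+(p_j-\check p_j)^2=2(a_j-\check a)(a_j-\check a)^\dagger-1.
$$

It suffices to show that heterodyne detection minimizes the expectation of this expression for each $j$.

Represent the total state by a vector $\psi$. Among the operators $\tilde a=c_0+\int_0^tk^\dagger b_{\rm out}\,ds$, with $c_0\in\mathbb C$ and $k\in L^2$, choose one minimizing $\|(a_j(t)-\tilde a)^\dagger\psi\|$. A minimizer exists because the commutation relations give $\|(\tilde a-\langle\tilde a\rangle)^\dagger\psi\|\ge\|k\|$.

The residual $r=a_j(t)-\tilde a$ satisfies $\langle r\rangle=0$ and $\langle r\,b_{\rm out}^\dagger(s)\rangle=0$ on $[0,t]$. We also have $\langle r\,b_{\rm out}(s)\rangle=0$. Indeed, products of two centered annihilation operators have zero mean initially, and the evolution does not mix annihilation and creation operators.

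For a Gaussian state and a linear observable $X$, Wick's formula gives $\langle re^{iX}\rangle=i\langle rX\rangle\langle e^{iX}\rangle$. This vanishes when $X$ is an output quadrature on $[0,t]$. Thus $r^\dagger\psi$ is orthogonal to the closure of $\mathcal Y_t\psi$, which contains $\tilde a^\dagger\psi$.

For bounded $\check a$, put $\check A=\int\check a\,d\mathsf M\in\mathcal Y_t$. The inequality $\check A\check A^\dagger\le\int|\check a|^2d\mathsf M$ yields

$$
\mathbb E\,{\rm tr}\big[\rho_t(a_j-\check a)(a_j-\check a)^\dagger\big]\ge\|(a_j(t)-\check A)^\dagger\psi\|^2\ge\|r^\dagger\psi\|^2.
$$

Truncation extends this bound to square-integrable estimators. All other estimators have infinite error.

Ideal heterodyne detection records $b_{\rm out}+b_0^\dagger$ in each channel, where $b_0$ is an independent vacuum field. Take $\check a=c_0+\int_0^tk^\dagger(b_{\rm out}+b_0^\dagger)\,ds$. Since $b_0$ annihilates its vacuum, this estimator attains the bound. ∎

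We now ask whether a finite-dimensional filter survives when the input is squeezed. Let $n=m=1$. Let the field be centered white Gaussian noise with quadrature covariance $V>0$ in place of $\sigma I$, and let $\rho$ be Gaussian. Take constant $M\ne0$ and $\Sigma_v$, scaled so that $MVM^\top+\Sigma_v=I$. As shown below, the optimal estimate has the form

$$
\hat x(t)=x_{\rm det}(t)+\int_0^tk_t(t-r)\,dy(r),\qquad k_t\in L^2(0,t),\tag{19}
$$

with $x_{\rm det}$ deterministic. It is thus defined for every record with $\dot y\in L^2$. We extend $k_t$ by zero to $(0,\infty)$.

**Definition 2.** The filter has *dimension at most $d$* if for each $t$ there is a continuous map $Z_t:L^2(0,t)\to\mathbb R^d$ with the following property. For every $t'\ge t$, the estimate $\hat x(t')$ is determined by $Z_t(\dot y|_{[0,t]})$ and $\dot y|_{[t,t']}$.

This definition allows nonlinear and time-varying realizations. The filter of Theorem 3 satisfies it with $Z_t=z(t)$.

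**Theorem 5.** In this setting, let $N\ge2$ and let all $L_k$ be nonzero.

(a) If $V$ is not a multiple of $I$ and $\Delta\ne\Delta^\#$, the optimal filter is not finite-dimensional.

(b) For $N=2$, the optimal filter is finite-dimensional if and only if either $V$ is a multiple of $I$, or $\Omega=0$ and $\bar L_2L_1\in\mathbb R$. In those cases dimension two suffices.

**Proof.** We may replace all variables by classical Gaussian variables with the same symmetrized moments, and take the means to be zero. We prove (a) in four steps.

*Step 1: the stationary limit.* By Lemma 1, $u^\top x(t)+\int_0^tf^\top dw_{\rm out}$ is a linear functional of $(x(0),w_{\rm in})$ whose coefficient vector has squared norm $|u|^2+\|f\|^2$. Hence $x(t)$ has bounded variance. Also, ${\rm Var}\int_0^tf^\top dy$ lies between two positive multiples of $\|f\|^2$, uniformly in $t$. The projection theorem gives (19), with $k_t$ unique and bounded in $L^2(0,\infty)$.

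Put $\ell(s)=\sum_k\bar L_ke^{-s\tau_k}$, so that $\ell(s)\ell^\#(-s)=\Delta(s)+\Delta^\#(-s)$. By (3) and (5), the transfer functions from $b_{\rm in}$ to $a$ and to $b_{\rm out}$ are

$$
G_a(s)=-\frac{\ell(s)}{\Delta(s)},\qquad G(s)=-e^{-sT}\frac{\Delta^\#(-s)}{\Delta(s)}.\tag{20}
$$

Lemma 1 shows that $G_a\in H^2$ and $G\in H^\infty$ on the right half-plane. Formula (20) gives $|G|=1$ on the imaginary axis. Extend $v$ to negative times, and let $(x^s,y^s)$ be the stationary model obtained by passing the whole input through (20).

Split each linear variable into two independent parts. Its *old* part depends on $x(0)$ and the noises at negative times, and its *new* part depends on the noises at positive times. By linearity and causality, corresponding variables in the actual and stationary models have the same new part.

Fix a compactly supported $f\in L^2(0,\infty)$. For large $t$, consider

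$$
I_t=\int f(t-r)^\top dy(r),\qquad I_t^s=\int f(t-r)^\top dy^s(r).
$$

The coefficients of the old part of $I_t^s$ form the tail of a fixed $L^2$ function, so this part tends to zero. The coefficient vectors of $I_t$ and $I_t^s$ with respect to $(x(0),w_{\rm in})$ both have norm $\|M^\top f\|$. Since the new parts agree, the old part of $I_t$ also tends to zero.

The error $x(t)-\hat x(t)$ is orthogonal to $I_t$. This error and its stationary counterpart have bounded variances and the same new part. Therefore

$$
{\rm Cov}\Big(x^s(t)-\int k_t(t-r)\,dy^s(r),\ I_t^s\Big)\longrightarrow0.
$$

By stationarity, the left side is a fixed continuous affine function of $k_t$. So every weak limit point of $k_t$ solves the stationary orthogonality equations. These have a unique $L^2$ solution $k$, because the spectral density of $\dot y^s$ is bounded above and bounded away from zero. Hence $k_t\to k$ weakly.

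*Step 2: finite dimension forces rationality.* Suppose the dimension is at most $d$. The dependence of $\hat x(t+r)$ on the record before $t$ is given by the rows of $k_{t+r}(r+\cdot)$. If $d+1$ such rows, for various $r\ge0$, were linearly independent, then $Z_t$ would be injective on a subspace of dimension $d+1$. Invariance of domain rules this out.

Linear dependence passes to weak limits, as one sees by normalizing the coefficients and taking a convergent subsequence. Thus the rows of the translates $k(r+\cdot)$ span a space of dimension at most $d$. Translation acts on this space as a continuous matrix semigroup, so $k$ is an exponential polynomial. Since $k\in L^2$, its Laplace transform $K$ is rational and strictly proper, with all poles in ${\rm Re}\,s<0$.

*Step 3: zeros and poles.* Define

$$
Y=\frac{G_a}{G}=\frac{e^{sT}\ell(s)}{\Delta^\#(-s)},\qquad \Theta=\frac{G}{G^\#}=\frac{\Delta^\#(-s)\,\Delta^\#(s)}{\Delta(-s)\,\Delta(s)}.
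$$

Because $\Phi$ is bounded, $\Delta$ has no zeros in ${\rm Re}\,s>0$. So $Y$ is analytic in ${\rm Re}\,s<0$, and there $\Theta$ has the same zeros and poles as $\Delta^\#/\Delta$.

The function $\Delta$ contains both $s$ and the nonzero term $\bar L_NL_1e^{-sT}$. It is therefore not a polynomial times a single exponential, and by Hadamard's theorem it has infinitely many zeros. Their real parts tend to $-\infty$, since $\Delta(s)-s$ is bounded on every right half-plane.

Both $\ell$ and $\Delta-\Delta^\#$ are nonzero finite sums of terms $c_je^{-s\lambda_j}$ with real $\lambda_j$. Neither vanishes when ${\rm Re}\,s$ is sufficiently negative, because one term dominates. Thus all but finitely many zeros of $\Delta$ are poles of $Y\Theta$, and their complex conjugates are zeros of $\Theta$.

*Step 4: the Wiener–Hopf equation.* Let $e=(1,-i)^\top/\sqrt2$. The quadrature form of $G$ is $\mathbf G=G\,ee^\dagger+G^\#\bar e\bar e^\dagger$, and $\mathbf G_a$ is defined in the same way. By (20), $\mathbf G(-s)^\top=\mathbf G(s)^{-1}$. The cross spectrum of the stationary error and $\dot y^s$ is therefore

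$$
(\mathbf G_a-KM\mathbf G)\,V\mathbf G^{-1}M^\top-K\Sigma_v.
$$

Write $V=\sigma_0I+\mu\,e\bar e^\dagger+\bar\mu\,\bar ee^\dagger$, where $\sigma_0>0$ and $\mu\ne0$. Put

$$
g=Me\ne0,\qquad K_1=e^\dagger K,\qquad \Sigma_0=\sigma_0MM^\top+\Sigma_v>0.
$$

Multiplying the cross spectrum on the left by $e^\dagger$ gives

$$
E=Y(\sigma_0g^\dagger+\mu\Theta g^\top)-K_1\big(\Sigma_0+\mu\Theta\,gg^\top+\bar\mu\Theta^{-1}\bar gg^\dagger\big).\tag{21}
$$

Orthogonality of the error to the past record means that $E$, on the imaginary axis, is the boundary value of an $H^2$ function on the left half-plane. Expression (21) is meromorphic in $\mathbb C$. By uniqueness from boundary values, it has no poles in ${\rm Re}\,s<0$.

Consider a zero of $\Theta$ in this half-plane that is not a pole of $K_1$. Only the last term of (21) can be singular there, so $K_1\bar g$ vanishes at that point. There are infinitely many such points and $K_1$ is rational. Hence $K_1\bar g\equiv0$.

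For any constant vector $c$ with $g^\top c=0$, we now have $Ec=\sigma_0Yg^\dagger c-K_1\Sigma_0c$. The strictly proper rational function $K_1\Sigma_0c$ thus has no poles, and so it vanishes. It follows that $K_1\Sigma_0=\beta(s)g^\top$ for a scalar function $\beta$. Then

$$
0=K_1\bar g=\beta\,g^\top\Sigma_0^{-1}\bar g,
$$

and $g^\top\Sigma_0^{-1}\bar g>0$ forces $K_1=0$. By (21), $Y\Theta$ then has no poles in ${\rm Re}\,s<0$. This contradicts Step 3 and proves (a).

For $N=2$, the identity $\Delta=\Delta^\#$ is equivalent to $\Omega=0$ and $\bar L_2L_1\in\mathbb R$. This gives necessity in (b). If $V$ is a multiple of $I$, sufficiency is Theorem 3.

In the remaining case, a change of phase of $a$ makes $L_1$ and $L_2$ real. Equations (2) then have real coefficients. They are unchanged when one fixed real $2\times2$ matrix is applied to every quadrature pair. The symplectic matrix $(\det V)^{1/4}V^{-1/2}$ makes the input thermal, and Theorem 3 applies again. ∎

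**Remark 5.** Frequencies and coupling phases in Theorem 5 refer to the frame in which the squeezed noise is white. With one coupling point, the Kalman filter has dimension two for every $V$. With thermal input, Theorem 3 gives dimension two for all delays. The obstruction thus needs both delay and squeezing.

For vacuum or thermal input, the results give the following procedure.

**Algorithm 1: Exact filter for giant cavities**

**Input:** $\Omega$, $L_k$, $\tau_k$, $\bar n$, the initial state $\rho$, the detector and its record.

**Output:** The conditional state $\rho_t$.

**Step 1.** Integrate (3) with zero input to obtain $\Phi$. Form $h$ and $Q$ from (6). This step does not use the record.

**Step 2.** For a detector (12), accumulate $z$ and $S$ from (13). Evaluate (17) if $\rho$ is Gaussian. Otherwise evaluate (14), which requires $\sigma S<I$.

**Step 3.** For any other detector, while $Q>0$, compute (9), run the Markovian filter for (10) and apply $\mathcal E_t$.

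## 4 Examples

We take the cavity of [1] with vacuum input, so $\sigma=\frac12$. The method of steps gives the known amplitude (cf. [19])

$$
\Phi(t)=\sum_{j=0}^{\lfloor t/T\rfloor}\frac{[-\frac\gamma2(t-jT)]^j}{j!}\,e^{-(i\omega_c+\gamma/2)(t-jT)}.
$$

By (6) and Lemma 1,

$$
h(t)=-i\sqrt{\gamma/2}\,[\Phi(t)+\Phi(t-T)],\qquad Q(t)=|\Phi(t)|^2+\frac\gamma2\int_{t-T}^t|\Phi(s)|^2ds.
$$

### 4.1 Estimation of coherent states

Let $P_0=(\nu+\frac12)I$. This describes a coherent state whose amplitude is known if $\nu=0$ and has a Gaussian uncertainty if $\nu>0$.

*Comparison with [1].* The quadrature model in [1, Eq. (20)] has standard Wiener noise and the matrices

$$
A=\mathcal R(-i\omega_c-\tfrac\gamma2),\quad A_d=-\tfrac\gamma2I,\quad C=C_d=\sqrt2\,\mathcal R(L_1),\quad B=B_d=-\tfrac12C^\top,\quad D_d=I.
$$

Here we read the map $\mathcal M$ of [1] as $\mathcal R$, the normalization required by the identity $D_dD_d^\top=I$ used there. This model is (12) with $M=\sqrt2I$ and $v=0$. Its two outputs do not commute, so we treat it as a classical Gaussian model, to which Theorem 3 applies by Remark 4.

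For $\nu=0$ we have $\Pi\equiv0$. The optimal estimate is $F(t)x_0$, and its error covariance is $\frac12I$ at all times.

The filter of [1] instead uses the gain $PC^\top$ on $[0,T)$. Since $C^\top C=\gamma I$, its error covariance [1, Eq. (28)] on this interval is $\kappa(t)I$, where

$$
\dot\kappa=-\gamma\kappa-2\gamma\kappa^2+\tfrac\gamma4+\gamma(\kappa+\tfrac12)^2=\gamma(\tfrac12-\kappa^2),\qquad \kappa(0)=\tfrac12.
$$

Hence

$$
\kappa(t)=\tfrac1{\sqrt2}\tanh\Big(\tfrac{\gamma t}{\sqrt2}+{\rm artanh}\tfrac1{\sqrt2}\Big)>\tfrac12\qquad(0<t<T).
$$

For the value $\gamma T=12$ used in [1], the error near $t=T$ exceeds the minimum by about 41%.

A different gain does not repair that filter when $\nu>0$. By (17) and (18), the exact estimate obeys

$$
d\hat x=\big[A\hat x+A_dF(t-T)\theta(t)\big]dt+K_*\big[dy-C\hat x\,dt-C_dF(t-T)\theta(t)\,dt\big],\qquad K_*=F\Pi\Gamma^\top.
$$

The filter of [1] has $\hat x(t-T)=F(t-T)\theta(t-T)$ in place of $F(t-T)\theta(t)$. Suppose the exact estimate satisfied that form with some gain. Quadratic variation would force the gain to equal $K_*$. Comparison of the drifts would then give

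$$
(A_d-K_*C_d)\,F(t-T)\,[\theta(t)-\theta(t-T)]=0\quad\text{for almost every }t>T.\tag{22}
$$

Put $\varepsilon=|\Phi(T)|=e^{-\gamma T/2}$. Then $S(T)=(1-\varepsilon^2)I$ and $\Pi(T)=\beta I$, with $\beta=\nu/[1+\nu(1-\varepsilon^2)]$. As $t\downarrow T$, the matrix $F(t-T)$ tends to $I$, and the covariance of $\theta(t)-\theta(t-T)$ tends to $(\nu-\beta)I>0$. Also,

$$
K_*C_d\longrightarrow\mathcal R\big(\gamma\beta\,[\varepsilon^2+\Phi(T)]\big).
$$

The real part of this scalar is at least $-\gamma\beta\varepsilon(1-\varepsilon)>-\gamma\varepsilon/(1+\varepsilon)>-\gamma/2$. So $A_d-K_*C_d$ is invertible just after $T$, which contradicts (22).

*The least physically attainable error.* By Theorem 4, the minimum over all measurements and estimators is

$$
{\rm tr}\,P_{\rm het}(t)=1+\frac{2\nu|\Phi(t)|^2}{1+\nu[1-Q(t)]}.\tag{23}
$$

Its limit is governed by the zeros of $\Delta(s)=s+i\omega_c+\frac\gamma2(1+e^{-sT})$. Indeed, up to an exponentially decaying remainder, $\Phi(t)$ is the sum of the residues of $e^{st}/\Delta(s)$ in ${\rm Re}\,s\ge0$ [20]. Taking real parts shows that a zero in this half-plane requires $e^{-sT}=-1$ and $s=-i\omega_c$.

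If $\omega_cT$ is not an odd multiple of $\pi$, there is no such zero, and (23) tends exponentially to the vacuum value $1$. Otherwise there is a bound state, and the residue has modulus $\delta=(1+\gamma T/2)^{-1}$. Then $|\Phi|\to\delta$ and $Q\to\delta$, so

$$
\lim_{t\to\infty}{\rm tr}\,P_{\rm het}(t)=1+\frac{2\nu\delta^2}{1+\nu(1-\delta)}.
$$

No measurement of the output removes this excess error.

### 4.2 Estimation of cat states

Let the initial state be proportional to $|\alpha\rangle+|-\alpha\rangle$, and take any detector (12). Put $r=\sqrt2({\rm Re}\,\alpha,{\rm Im}\,\alpha)^\top$, and let $r'$ be $r$ rotated through a right angle. The normally ordered characteristic function is

$$
\tilde\chi(\zeta)=\frac{\cos(\zeta^\top r)+e^{-|r|^2}\cosh(\zeta^\top r')}{1+e^{-|r|^2}}.
$$

This is a combination of four exponentials $e^{i\zeta^\top\vartheta}$, with $\vartheta=\pm r$ and $\vartheta=\pm ir'$. If $y$ has the standard Wiener law, with expectation $\mathbb E_0$, then for every complex $\vartheta$,

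$$
\mathbb E_0\Big[e^{\vartheta^\top z-\frac12\vartheta^\top S\vartheta}\,e^{i\int f^\top dy}\Big]=e^{-\frac12\|f\|^2+i\vartheta^\top\int\Gamma^\top f\,ds}.
$$

Summing the four terms and comparing with (16) gives

$$
\chi_t(u)=e^{-|u|^2/4}\,\frac{\Lambda(z+iF^\top u)}{\Lambda(z)},
$$

where

$$
\Lambda(z)=e^{-\frac12r^\top Sr}\cosh(r^\top z)+e^{-|r|^2+\frac12r'^\top Sr'}\cos(r'^\top z).
$$

In particular,

$$
\hat x=F\,\nabla\log\Lambda(z),\qquad P=\tfrac12I+F\,\nabla^2\log\Lambda(z)\,F^\top.
$$

The first term of $\Lambda$ updates the weights of the two coherent components, and the second carries their interference. The Fourier transform of $\chi_t$ is the exact conditional Wigner function, including its fringes.

## 5 Conclusion

For passive giant cavities in a unidirectional vacuum or thermal waveguide, the delays affect optimal filtering only through one deterministic response function. As long as no mode has been emitted completely, this gives an exact Markovian reduction for every initial state and output measurement. For linear detectors with predetermined settings, it gives a filter with $2n$ real stochastic variables. These results correct and extend the main theorem of [1] and cover the multi-point and multi-cavity case raised there. Theorem 5 shows that squeezed input generally destroys finite dimensionality, even for one mode. Nonlinear emitters and error bounds for approximate filters with squeezed input remain to be studied.
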